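# Limits on the Detection of Malicious Agents from Subsampled Beliefs in Social Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In adaptive social learning, an observer who knows neither the graph nor the likelihoods can locate malicious agents by following the public beliefs from each round to the next. The observer may, however, miss rounds. In this work, we study how much of the guarantee survives when the gaps between recorded rounds lie in a set $\mathcal G$. We consider two hypotheses, steady-state beliefs, and informative observations that are independent across agents and have bounded log-likelihood ratios. Suppose that every self-weight is at least $\alpha$. For every fixed $\mathcal G$ with greatest common divisor $1$, we show that the largest group in which a lone malicious agent can be perfectly hidden, over all networks, has size $(1+o(1))\alpha^{-\kappa}$ as $\alpha\to0$. The exponent $\kappa$ is defined through periods of binary words, and equals $s$ for the gaps $\{s,s+1\}$ with $s\ge2$. Under periodic subsampling, the size is at least $(1/\alpha-3)^{1/(2\alpha)-2}$ for $\alpha<1/6$. If self-weights may vanish, a five-agent example shows that even the presence of an attacker can be undetectable without two consecutive rounds.

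## I. Introduction and Related Work

Adaptive social learning [1] allows a network of agents to test hypotheses by alternating local updates with exchanges of beliefs. An agent whose data follow the wrong hypothesis pulls the others toward it. Such an agent can be hard to recognize, because its neighbors also pull its belief toward the truth.

Shumovskaia, Kayaalp, and Sayed [2], building on [3], recover the true state of each agent from the sequence of public beliefs. Their method needs neither the combination matrix nor the likelihoods, and their error bound can be made arbitrarily small by tuning a batch size and a learning rate. The method regresses each belief vector on its predecessor, so it uses consecutive rounds. A monitor that polls the network more slowly than the agents communicate may never see such a pair.

In this work, we show that no method extends this guarantee to such a monitor, and we quantify the loss. We assume two hypotheses, steady state, and independent, informative observations with bounded log-likelihood ratios. Let $n^\star(\alpha,\mathcal G)$ be the largest number of suspects among whom a lone attacker can be perfectly hidden, when self-weights are at least $\alpha>0$ and sampling gaps lie in $\mathcal G$. We associate an exponent $\kappa$ with $\mathcal G$ and prove the following.

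- If $\gcd\mathcal G=1$, then $\kappa$ is finite, and for $\alpha<1/(2\kappa+2)$,
$$(1/\alpha-3)^{\kappa}\le n^\star(\alpha,\mathcal G)\le\alpha^{-\kappa}.$$
- If $\gcd\mathcal G>1$, then $n^\star$ grows faster than exponentially in $1/\alpha$. Thus, for small $\alpha$, recording every second round is far worse in the worst case than alternating gaps of two and three, although it collects more data.
- Positive self-weights always make the presence of malicious agents identifiable. Without them, this can fail whenever $1\notin\mathcal G$.

The lower bounds come from specially constructed networks whose records have exactly the same law. They therefore hold for unlimited data and computation.

The closest earlier results concern subsampled non-Gaussian vector autoregressions. Gong et al. [4] and Tank et al. [5] identify the transition matrix under conditions that require the noise laws to be distinct even after rescaling. This excludes, for instance, two honest agents with identical sensors. Recke et al. [6] prove generic and local identifiability results from the stationary law. In comparison, we make no distinctness or genericity assumption, and we give matching bounds on the ambiguity that remains. Aliasing in network reconstruction is studied in [7], and the benefit of irregular sampling is classical in spectral estimation [8]. The work [9] characterizes identifiable attacks on consensus networks with known weights, while [10] studies agents that manipulate their likelihoods. To our knowledge, the number of agents among whom subsampling can hide an attacker has not been bounded before.

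We borrow several standard ideas. Lemma 3 is a version of the uniqueness theorems for linear mixtures of independent variables [11]. Lemma 4 is a deadbeat controller in which signed signals are encoded as differences, as is usual for positive systems. The finiteness of $\kappa$ follows from the Fine–Wilf theorem [12].

## II. Social Learning Model

We use the model of [2] with $\Theta=\{\theta_0,\theta_1\}$. A finite set $\mathcal N$ of at least two agents communicates through a left-stochastic matrix $A=[a_{\ell k}]$. The matrix is irreducible and has at least one positive *self-weight* $a_{kk}$. It is therefore primitive, with a Perron vector $u>0$ satisfying $Au=u$ and $\mathbf 1^{\mathsf T}u=1$.

At time $i$, agent $k$ observes $\zeta_{k,i}\sim L_k(\cdot\mid\theta_k^\star)$. It is *honest* if $\theta_k^\star=\theta_0$ and *malicious* otherwise. Given $\delta\in(0,1)$, it forms its public and private beliefs as
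$$\psi_{k,i}(\theta)\propto L_k^{\delta}(\zeta_{k,i}\mid\theta)\,\mu_{k,i-1}^{1-\delta}(\theta),\qquad \mu_{k,i}(\theta)\propto\prod_{\ell}\psi_{\ell,i}^{a_{\ell k}}(\theta).$$
We write $P=A^{\mathsf T}$, $\rho=1-\delta$, and
$$x_{k,i}=\log\frac{L_k(\zeta_{k,i}\mid\theta_0)}{L_k(\zeta_{k,i}\mid\theta_1)},\qquad y_{k,i}=\frac1\delta\log\frac{\psi_{k,i}(\theta_0)}{\psi_{k,i}(\theta_1)}.$$
The updates then become
$$y_i=\rho Py_{i-1}+x_i.\tag{1}$$

**Assumption 1 (Observations).** The observations are independent across agents and i.i.d. over time. For every $k$, we have $L_k(\theta_0)\ne L_k(\theta_1)$ and $|x_{k,i}|\le b$.

The constants $\delta$ and $b>0$ are arbitrary and fixed. A *network* is a choice of $A$, likelihoods, and true states satisfying these conditions. We study its steady state $y_i=\sum_{t\ge0}\rho^tP^tx_{i-t}$.

We call $\bar x=\mathbb Ex_i$ the *drift* and $\xi_i=x_i-\bar x$ the *noise*. A generic copy of the noise is written $\xi=(\xi_k)_{k\in\mathcal N}$. No $\xi_k$ is constant, since $L_k(\theta_0)\neq L_k(\theta_1)$. The mean $m=\mathbb Ey_i$ is the unique solution of
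$$(I-\rho P)m=\bar x.\tag{2}$$

The noise law of an agent leaves exactly two possibilities for its drift. Define
$$h_k=\log\mathbb Ee^{-\xi_k},\qquad \Delta_k=\log\mathbb Ee^{-\xi_k}+\log\mathbb Ee^{\xi_k}.$$
By Jensen's inequality, $\Delta_k>0$.

**Lemma 1 (Two possible drifts).** *An honest agent has drift $h_k$, and a malicious agent has drift $h_k-\Delta_k$. Conversely, every centered, nonconstant $\xi_k$ with $|\xi_k|\le b/2$ is the noise of some honest agent and of some malicious agent.*

*Proof.* The first claim restates the identities $\mathbb Ee^{-x_{k,i}}=1$ under $\theta_0$ and $\mathbb Ee^{x_{k,i}}=1$ under $\theta_1$.

For the converse, impose $L_k(d\zeta\mid\theta_0)=e^{\zeta}L_k(d\zeta\mid\theta_1)$. In the honest case, let $L_k(\theta_0)$ be the law of $\xi_k+h_k$. In the malicious case, let $L_k(\theta_1)$ be the law of $\xi_k+h_k-\Delta_k$. In each case both measures have mass one, and the log-likelihood ratio is $\zeta\in[-b,b]$. ∎

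## III. Inverse Modeling with Missing Rounds

Fix a nonempty set $\mathcal G$ of positive integers. The observer knows $\delta$ and records all public beliefs at times whose successive differences lie in $\mathcal G$.

We call two networks on the same agents *$\mathcal G$-equivalent* if $(y_0,y_g)$ has the same law in both for every $g\in\mathcal G$. By the Markov property, their entire records then have the same law, even if the gaps are chosen adaptively. Conversely, since (1) forgets its past geometrically, these pair laws can be estimated consistently from a fixed schedule that uses every gap infinitely often. Primes will denote the quantities of a second network.

**Lemma 2 (Equivalence).** *Two networks are $\mathcal G$-equivalent if and only if $m=m'$ and, for every $g\in\mathcal G$, we have $P^g=P'^g$ and the vector*
$$U_g=\sum_{t=0}^{g-1}\rho^tP^t\xi_{g-t}$$
*has the same law in both networks.*

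*Proof.* We have $y_g-m=\rho^gP^g(y_0-m)+U_g$, where $U_g$ is centered and independent of $y_0$. Since $\operatorname{Cov}(y_0)\succeq\operatorname{Cov}(\xi)\succ0$, the law of $(y_0,y_g)$ determines $m$, then $P^g$ by regression, and then the law of $U_g$. Conversely, these three objects determine the $g$-step transition. Iterating it backward determines the law of $y_0$. ∎

**Lemma 3 (Noise laws).** *If two $\mathcal G$-equivalent networks have only positive self-weights, then $\xi_k$ and $\xi_k'$ have the same law for every $k$.*

*Proof.* Fix $g\in\mathcal G$ and let $\phi_\ell(w)=\mathbb Ee^{w\xi_\ell}$. With $e_\ell$ denoting a basis vector, we have for complex $z$
$$\mathbb Ee^{z^{\mathsf T}U_g}=\prod_{t<g}\prod_\ell\phi_\ell(\rho^tz^{\mathsf T}P^te_\ell)=\phi_k(z_k)\,Q(z),$$
where $Q$ collects the factors with $(t,\ell)\ne(0,k)$.

For $t\ge1$, the vector $P^te_\ell$ has at least two positive entries, because $P$ is irreducible with a positive diagonal. Hence the argument of every factor of $Q$ involves a coordinate other than $z_k$. Since $\phi_\ell(0)=1$, no factor vanishes identically on a hyperplane $\{z_k=w\}$. The same holds for $Q'$. All factors are entire, so this hyperplane contains a point where $QQ'\ne0$.

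By Lemma 2, $\phi_kQ=\phi_k'Q'$. Varying $z_k$ near that point shows that $\phi_k$ and $\phi_k'$ vanish to the same order at $w$, for every $w\in\mathbb C$. Both are entire functions of exponential type. By Hadamard's factorization theorem, their ratio is $e^{c_0+c_1w}$. Both laws have mass one and mean zero, so $c_0=c_1=0$. ∎

We define $n^\star(\alpha,\mathcal G)$ as the supremum of those $n$ for which there are $n$ pairwise $\mathcal G$-equivalent networks, on a common agent set of any size, such that:

- all self-weights are at least $\alpha$;
- each network has exactly one malicious agent, and these $n$ agents are distinct.

For such a family, every rule that names the attacker errs with probability at least $1-1/n$ in one of the networks. This holds even if the rule is given the $n$ candidate networks.

Next, we define the exponent. A word $\omega_0\cdots\omega_r$ has *period* $g$ if $\omega_d=\omega_{d+g}$ whenever $0\le d\le r-g$. Let
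$$\kappa(\mathcal G)=\sup\{r\ge1:\ \text{some binary word }\omega_0\cdots\omega_r\text{ starts with }01\text{ and has every }g\in\mathcal G\text{ as a period}\},$$
with $\kappa=0$ if there is no such word. It has the following properties.

- If $1\in\mathcal G$, then $\kappa=0$.
- If $s=\min\mathcal G\ge2$, the word $010\cdots0$ shows that $\kappa\ge s$. If also $s+1\in\mathcal G$, then $\kappa=s$, since a longer word would have $\omega_0=\omega_{s+1}=\omega_1$.
- If $\gcd\mathcal G>1$, then $\kappa=\infty$. Take $\omega_d=1$ exactly when $d\equiv1$ modulo $\gcd\mathcal G$.
- If $\gcd\mathcal G=1$, then $\kappa<\infty$. Indeed, a word of length at least $g+g'$ with periods $g$ and $g'$ has period $\gcd(g,g')$ [12], and finitely many elements of $\mathcal G$ already have greatest common divisor $1$.

The following result limits the ambiguity for any number of attackers. We measure a set $\mathcal U$ of agents by $\Omega(\mathcal U)=\sum_{k\in\mathcal U}u_k\Delta_k$.

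**Theorem 1 (Size of the suspect set).** *Consider a network with self-weights at least $\alpha>0$ and malicious set $\mathcal M$. Let $\mathcal M'$ range over the malicious sets of all $\mathcal G$-equivalent networks with positive self-weights, and let $\mathcal S$ be their union.*

*(i) We always have $\Omega(\mathcal M')=\Omega(\mathcal M)$. In particular, $\mathcal M'$ is empty if and only if $\mathcal M$ is empty.*

*(ii) If $\kappa=\kappa(\mathcal G)$ is finite, then $\Omega(\mathcal S)\le\alpha^{-\kappa}\Omega(\mathcal M)$. Consequently, $n^\star(\alpha,\mathcal G)\le\alpha^{-\kappa}$.*

*Proof.* Fix one of the equivalent networks. By Lemmas 2 and 3, it has the same $m$, $h_k$, and $\Delta_k$. Put $w=\sum_{k\in\mathcal M}\Delta_ke_k$ and $w'=\sum_{k\in\mathcal M'}\Delta_ke_k$. Lemma 1 and (2) give
$$w-w'=\bar x'-\bar x=\rho(P-P')m.\tag{3}$$
For $g\in\mathcal G$, the matrix $P^g=P'^g$ is primitive, so $u'=u$. Multiplying (3) by $u^{\mathsf T}$ proves (i).

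Next, consider the matrices
$$X_d=P^{\kappa+1-d}P'^{\,d},\qquad 0\le d\le\kappa+1.$$
Since $P^g=P'^g$, this sequence has every $g\in\mathcal G$ as a period. So does the binary word $\omega_d=\mathbb I\{X_d\ne X_0\}$. By the definition of $\kappa$, this word cannot start with $01$. Hence $X_1=X_0$, that is, $P^\kappa(P-P')=0$.

By (3), $P^\kappa w=P^\kappa w'$. Every $k\in\mathcal M'$ therefore satisfies
$$[P^\kappa w]_k=[P^\kappa w']_k\ge[P^\kappa]_{kk}\Delta_k\ge\alpha^\kappa\Delta_k.$$
The two ends of this inequality do not depend on the second network, so it holds for all $k\in\mathcal S$. Summing with weights $u_k$ gives
$$\alpha^\kappa\Omega(\mathcal S)\le u^{\mathsf T}P^\kappa w=\Omega(\mathcal M).$$
Finally, $n$ distinct lone attackers each have measure $\Omega(\mathcal M)>0$ by (i). Thus $n\le\alpha^{-\kappa}$. ∎

With consecutive rounds, $\kappa=0$ and $\mathcal S=\mathcal M$, in agreement with [2].

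## IV. Networks That Hide a Malicious Agent

In this section, we show that the bound on $n^\star$ is asymptotically attained. The proof above indicates the first requirement: a power of $P$ must erase the differences between suspects.

**Lemma 4 (Erasing differences).** *Let $r,n\ge2$ and $0<a\le1/5$ satisfy $n-1\le(1/a-3)^r$. There is an irreducible row-stochastic matrix $H$ on $(2r-1)n$ agents, including $1,\dots,n$, with diagonal entries at least $a$ and with $H^r(e_j-e_1)=0$ for all $j\le n$.*

*Proof.* Put
$$\tau=1-2a,\qquad W=\tau-\sum_{t=1}^{r-1}a^t\tau^{1-t},\qquad\beta=\frac{a^r\tau^{2-r}}{1-a}.$$
Summing the infinite geometric series gives $W\ge\tau(1-4a)/(1-3a)$. Since $(1-a)(1-4a)\ge(1-3a)^2$ for $a\le1/5$, we obtain
$$W/\beta\ge\tau^{r-1}(1-3a)a^{-r}\ge n-1.\tag{4}$$

Give each suspect $j\le n$ the helpers $(j,t,\pm)$ for $1\le t\le r-1$. The rows of $H$ are as follows, where repeated assignments are added.

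- Suspect $j$ puts weight $a$ on itself and $1-a$ on $(j,r-1,-)$.
- Each helper $(j,t,\pm)$ puts weight $a$ on each of $(j,t,+)$ and $(j,t,-)$.
- For $t\ge2$, it also puts weight $\tau$ on $(j,t-1,\pm)$.
- Helper $(j,1,\pm)$ also puts weight $a^t\tau^{1-t}$ on $(j,t,\mp)$ for each $t$, and weight $W/n\pm\beta(\mathbb I\{k=j\}-1/n)$ on each suspect $k$.

The rows sum to one and are nonnegative by (4). Along positive weights, each suspect reaches all its helpers, and each helper reaches every suspect. Thus $H$ is irreducible.

Let $v$ be a zero-sum vector supported on the suspects. Let $v^{(t)}$ equal $\pm v_j$ at $(j,t,\pm)$ and zero elsewhere. Then
$$\begin{aligned}
Hv&=av+\beta v^{(1)},\\
Hv^{(t)}&=\tau v^{(t+1)}-a^t\tau^{1-t}v^{(1)}\qquad(t<r-1),\\
Hv^{(r-1)}&=-(1-a)v-a^{r-1}\tau^{2-r}v^{(1)}.
\end{aligned}$$
By induction, $H^tv=a^tv+\beta\tau^{t-1}v^{(t)}$ for $1\le t\le r-1$. One more step gives $H^rv=\big(a^r-\beta\tau^{r-2}(1-a)\big)v=0$. ∎

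From now on, $\eta$ is a symmetric, nonconstant variable in $[-1,1]$, and its different occurrences denote independent copies. The function $\varphi(c)=\log\mathbb Ee^{c\eta}$ is smooth, even, and strictly convex, with $\varphi(0)=0$. An agent with noise $c\eta$ has drift $\varphi(c)$ if honest and $-\varphi(c)$ if malicious. If $\eta$ is a fair sign, its observations are binary.

Changing the state of a suspect shifts its drift. We offset that shift by changing some weights, and we must conceal this change at all lags in $\mathcal G$. To do so, we pass a list of values down a chain of agents and delete one end of the list at each step. The result of several steps depends on how often each end was deleted, but not on the order of the deletions.

**Theorem 2 (Perfect hiding).** *Let $\alpha>0$, and let $r\ge2$ be an integer such that either*

*(a) $r\le\kappa(\mathcal G)$ and $\alpha<1/(2r+2)$, or*

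*(b) $r\le\min\mathcal G$ and $\alpha<1/6$.*

*Put $n=\lceil(1/\alpha-3)^r\rceil$. There are $n$ pairwise $\mathcal G$-equivalent networks on at most $(r^2+5r)n$ agents such that agent $j$ is the only malicious agent of the $j$th network. All weights are positive, all self-weights are at least $\alpha$, and the observations can be taken binary.*

*Proof.* In case (a), let $q=r$ and take a word $\omega_0\cdots\omega_q$ that starts with $01$ and has all the periods in $\mathcal G$. In case (b), let $q=2$ and $\omega=010$. In both cases, $\alpha<1/(2q+2)\le1/6$. We can therefore fix $a\in(\alpha,1/5]$, $p_0\in(0,1/2)$, and $\gamma\in(0,1)$ such that
$$n-1\le(1/a-3)^r,\qquad(1-\gamma)\min\{a,\ p_0/(q+1)\}\ge\alpha.\tag{5}$$
Put $c=bp_0/2$. A small $\epsilon\in(0,1)$ will be chosen below.

*Step 1: Agents and noise.* The agents of Lemma 4 form the *core*. They have noise $c_0\eta$, with $c_0$ chosen in Step 6.

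For each $j=2,\dots,n$, we add a *chain* of cells indexed by $d=0,\dots,q-1$. Cell $d$ consists of $q+1-d$ pairs of agents, listed in order. The total number of agents is
$$(2r-1)n+q(q+3)(n-1)\le(r^2+5r)n.$$

Each pair $(k,k')$ has a *split* $p\in[p_0,1/2]$, also chosen in Step 6. Its agents have noises $c\eta/p$ and $c\eta/(1-p)$. The *value* of the pair in a vector $z\in\mathbb R^{\mathcal N}$ is $pz_k+(1-p)z_{k'}$. The pair values of $\xi$ are then i.i.d., whatever the splits are. The splits and noise laws will be the same in all $n$ networks.

*Step 2: A base matrix.* Let $B_0$ be block diagonal, with block $H$ on the core. On each cell, $B_0$ replaces every coordinate by the average of that cell's pair values. Let $\pi$ give equal mass to all blocks, distributed within each block according to its stationary law. Then $\pi^{\mathsf T}B_0=\pi^{\mathsf T}$, and the entries of $\pi$ have a positive lower bound that does not depend on the splits. Put
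$$B=(1-\gamma)B_0+\gamma\mathbf 1\pi^{\mathsf T}.$$

We describe chain $j$ and suppress its index. Let $v=e_j-e_1$. Since $\pi^{\mathsf T}B_0^tv=\pi^{\mathsf T}B_0^rv=0$ for all $t$, we have $B^tv=(1-\gamma)^tB_0^tv$. This vector is supported on the core and vanishes for $t\ge r$.

For a list of any length, let $\operatorname{av}$ denote its average, and let $\Pi=I-\mathbf 1\operatorname{av}$ denote centering. We use two linear maps for cell $d$.

- $R_d$ takes a vector in $\mathbb R^{\mathcal N}$ to the centered list of its pair values in cell $d$.
- $J_d$ centers a list of length $q+1-d$ and copies each entry to both agents of the corresponding pair, with zeros outside the cell.

We also put $J_q=0$, acting on lists of length one. The rows of $B$ within a cell are equal, and $B$ reads a cell only through its average pair value. Hence
$$R_dB=0,\qquad BJ_d=0,\qquad R_dJ_d=\Pi,\qquad R_d\mathbf 1=0.\tag{6}$$
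Moreover, $R_d$ annihilates vectors supported outside its own cell.

*Step 3: The $n$ matrices.* Each chain has a *mode*, $0$ or $1$. For $0\le d<q$, let $D_d$ delete one entry from a list of length $q+1-d$:

- in mode $1$, it deletes the first entry if $\omega_{d+1}>\omega_d$, and the last entry otherwise;
- in mode $0$, it deletes the first entry if $\omega_{d+1}<\omega_d$, and the last entry otherwise.

For $d<d'\le q$, the product $D_{d,d'}=D_{d'-1}\cdots D_d$ extracts a window of consecutive entries. The numbers of first-entry deletions in the two modes differ by $\omega_{d'}-\omega_d$. Thus
$$\omega_d=\omega_{d'}\quad\Longrightarrow\quad D_{d,d'}\text{ is the same in both modes.}\tag{7}$$

For $1\le d\le q$, define
$$K_d=J_d+\epsilon^{q-d}B^{d-1}v\operatorname{av}.$$
This map stores the centered part of a list in cell $d$ and its average in the core. Set
$$P=B+E,\qquad E=\epsilon\sum_{\text{chains}}\ \sum_{d=0}^{q-1}K_{d+1}D_dR_d.$$
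Let $P_1$ be this matrix when all chains are in mode $0$. For $j\ge2$, let $P_j$ be the matrix when only chain $j$ is in mode $1$.

By (6), $E\mathbf 1=0$. The entries of $E$ are $O(\epsilon)$, uniformly in the splits and modes. For small $\epsilon$, the matrix $\gamma\mathbf 1\pi^{\mathsf T}+E$ is therefore entrywise positive. By (5), each $P_j$ is then a positive row-stochastic matrix with diagonal entries at least $\alpha$.

*Step 4: The powers agree.* We have $K_{d+1}\mathbf 1=\epsilon^{q-d-1}B^dv$ and $D_d\mathbf 1=\mathbf 1$. For $1\le d<q$, relations (6) give
$$BK_d=\epsilon K_{d+1}D_d\mathbf 1\operatorname{av},\qquad EK_d=\epsilon K_{d+1}D_d\Pi.$$
Adding these identities yields
$$PK_d=\epsilon K_{d+1}D_d.$$
At the end of the chain, $K_q=B^{q-1}v$ and $P^tK_q=B^{q-1+t}v$. Finally, $EB=0$ implies $P^t=B^t+P^{t-1}E$. For $t\ge1$, we conclude that
$$P^t=B^t+\sum_{\text{chains}}\ \sum_{d=0}^{q-1}Z_{d,t}R_d,\qquad
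Z_{d,t}=\begin{cases}\epsilon^tK_{d+t}D_{d,d+t},&d+t\le q,\\ \epsilon^{q-d}B^{d+t-1}v\,D_{d,q},&d+t>q.\end{cases}\tag{8}$$

Now let $g\in\mathcal G$. In case (a), a term with $d+g\le q$ does not depend on the mode, by (7). A term with $d+g>q=r$ vanishes, since $B^rv=0$. In case (b), we have $g\ge r\ge2$. The term $d=0$ involves $D_{0,2}$, which does not depend on the mode, and the term $d=1$ contains $B^gv=0$. In both cases,
$$P_1^g=\dots=P_n^g\qquad\text{for all }g\in\mathcal G.$$

*Step 5: The noise laws agree.* Fix $t\ge1$ and apply (8) to $\xi$. The term $B^t\xi$ depends only on the core noises and on the average pair value of each cell. Each cell occurs in just one other term, and the mode affects only which window of its centered list is read.

A cyclic shift of the cell's pair values carries one window to the other and preserves their average. Since all pair values are i.i.d. and independent of the core, such shifts preserve the joint law. Hence the law of $P_j^t\xi$ does not depend on $j$. This also holds for $t=0$. The terms of $U_g$ are independent, so the law of $U_g$ does not depend on $j$.

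*Step 6: The means agree.* Let $h=(h_k)$ be the vector of honest drifts. A pair with split $p$ has the value
$$\chi(p)=p\,\varphi(c/p)+(1-p)\,\varphi\big(c/(1-p)\big)$$
in $h$. Strict convexity gives $\chi(p_0)>\varphi(2c)=\chi(1/2)$. Put $\lambda=(\chi(p_0)-\chi(1/2))/q>0$, and let $\iota_d=\Pi(1,2,\dots,q+1-d)^{\mathsf T}$.

By continuity, $\chi$ takes every value in an interval of length $q\lambda$. We can thus choose the splits in every chain so that
$$R_0h=\lambda\iota_0,\qquad R_1h=-\rho\epsilon\lambda\iota_1,\qquad R_dh=0\quad(d\ge2).\tag{9}$$
Put $\Delta=\rho\lambda\epsilon^q$, and define $c_0>0$ by $2\varphi(c_0)=\Delta$. For small $\epsilon$, all noises are bounded by $b/2$. Lemma 1 then supplies a network with matrix $P_j$ in which only agent $j$ is malicious. Its drift is $h-\Delta e_j$.

Let $m$ be the mean in network $1$. By (6), we have $R_0P_1=0$, and $R_{d+1}P_1=\epsilon\Pi D_dR_d$ for $d+1<q$. Since $\omega$ starts with $01$,
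$$D_0\iota_0=\iota_1-\tfrac12\mathbf 1\ \text{ in mode }0,\qquad D_0\iota_0=\iota_1+\tfrac12\mathbf 1\ \text{ in mode }1.$$
Apply $R_0,R_1,\dots$ in turn to $m=\rho P_1m+h-\Delta e_1$. Using (9), we find $R_0m=\lambda\iota_0$ and $R_dm=0$ for $d\ge1$. It follows that
$$(P_j-P_1)m=\epsilon\lambda K_1\mathbf 1=\lambda\epsilon^q(e_j-e_1),$$
and therefore
$$(I-\rho P_j)m=h-\Delta e_1-\Delta(e_j-e_1)=h-\Delta e_j.$$
By (2), network $j$ also has mean $m$. Together with Steps 4 and 5, Lemma 2 gives the equivalence. ∎

**Corollary 1 (Cost of a sampling schedule).** *If $\gcd\mathcal G=1$ and $\kappa=\kappa(\mathcal G)$, then*
$$(1-3\alpha)^\kappa\le\alpha^\kappa\,n^\star(\alpha,\mathcal G)\le1\qquad\text{for }0<\alpha<\frac1{2\kappa+2}.$$
*If $\gcd\mathcal G>1$, then $n^\star(\alpha,\mathcal G)\ge(1/\alpha-3)^{1/(2\alpha)-2}$ for $0<\alpha<1/6$.*

*Proof.* If $\kappa=0$, the first claim says that $n^\star=1$, which follows from Theorem 1. Otherwise $\kappa\ge2$, and we combine Theorem 1 with Theorem 2(a) for $r=\kappa$. For the second claim, use Theorem 2(a) with $r=\lceil1/(2\alpha)\rceil-2$. ∎

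The bounds do not depend on $\delta$ or $b$. Although a larger $\delta$ improves the error bound in [2], no choice of $\delta<1$ removes this ambiguity.

The model in [2] requires only one positive self-weight. In that generality, part (i) of Theorem 1 fails as well.

**Theorem 3 (An undetectable attacker).** *There are two five-agent networks that are $\{2,3,4,\dots\}$-equivalent, of which the first is entirely honest and the second has exactly one malicious agent.*

*Proof.* For a small $\tau>0$, define the row vectors
$$f_0=\frac{(0,0,0,\tau,1)}{1+\tau},\qquad f_1=(1,0,0,0,0),\qquad f_2=(0,\tfrac12,\tfrac12,0,0).$$
Let $P$ have the rows $f_0,\ f_0,\ f_0,\ f_1,\ \tau f_2+(1-\tau)f_0$. Obtain $P'$ by exchanging $f_1$ and $f_2$. Both matrices are irreducible and have a positive self-weight at agent $5$. Their difference
$$E=P'-P=(e_4-\tau e_5)(f_2-f_1)$$
satisfies $PE=EP=E^2=0$. Hence $P'^t=P^t$ for $t\ge2$.

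In both networks, give agent $1$ the noise $c_1\eta$, and give agents $2$ and $3$ the noise $c_2\eta$. Let $V_1$ and $V_2$ denote independent copies of $f_1\xi$ and $f_2\xi$. The remaining noises are
$$\xi_4=\rho V_2,\quad\xi_5=\rho\tau V_1+c_3\eta,\qquad\xi_4'=\rho V_1,\quad\xi_5'=\rho\tau V_2+c_3\eta.$$

In either network, $U_2$ is a sum of independent terms along $e_1,\dots,e_5$ and $(1,1,1,0,1-\tau)^{\mathsf T}$. The first three coefficients are the noises of agents $1,2,3$. In both networks, the last three have the laws of
$$\rho(V_1+V_2),\qquad\rho\tau(V_1+V_2)+c_3\eta,\qquad\frac{\rho}{1+\tau}\big(\rho\tau(V_1+V_2)+c_3\eta\big).$$
Thus $U_2$ has the same law in both. The triple $(f_0\xi,f_1\xi,f_2\xi)$ also has the same law in both, so $P^t\xi$ and $P'^t\xi'=P^t\xi'$ have the same law for $t\ge2$. Consequently, the laws of $U_g$ agree for all $g\ge2$.

It remains to match the means when the first network is honest and only agent $5$ is malicious in the second. Put $\Gamma=\rho(\varphi(c_1)-\varphi(c_2))$. Since $(f_1-f_2)P=0$, we have $\rho(f_1-f_2)m=\Gamma$, and hence
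$$(I-\rho P')m=\bar x+\Gamma(e_4-\tau e_5).$$
By Lemma 1, the right side equals $\bar x'$ exactly when
$$\varphi(\rho c_1)=2\varphi(\rho c_2/2)+\Gamma,\tag{10}$$
$$2\varphi(c_3)=\tau\Gamma-\varphi(\rho\tau c_1)-2\varphi(\rho\tau c_2/2).\tag{11}$$

Fix $c_1=b/4$. By strict convexity, the right side of (10) exceeds the left at $c_2=0$ and is smaller at $c_2=c_1$. Thus (10) has a solution $c_2\in(0,c_1)$, for which $\Gamma>0$. The right side of (11) is then $\tau\Gamma-O(\tau^2)$. For small $\tau$, equation (11) has a solution $c_3\in(0,b/4]$. All noises are bounded by $b/2$, and Lemmas 1 and 2 complete the proof. ∎

## V. Numerical Examples

In this section, we evaluate Theorems 1 and 2 at $\alpha=1/21$.

| Gaps $\mathcal G$ | A longest word | $\kappa$ | Bounds on $n^\star$ |
|---|---|---|---|
| $\{1\}$, as in [2] | none | $0$ | exactly $1$ |
| $\{2,3\}$ | $010$ | $2$ | $324$ to $441$ |
| $\{2,5\}$ | $01010$ | $4$ | $18^4$ to $21^4$ |
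| $\{5,6\}$ | $010000$ | $5$ | $18^5$ to $21^5$ |
| $\{5,7\}$ | $0101001010$ | $9$ | $18^9$ to $21^9$ |
| $\{2\}$ | $0101\cdots$ | $\infty$ | at least $18^9$ |

An observer that must leave gaps of at least $s\ge2$ obtains the best possible exponent by alternating $s$ and $s+1$. When $\gcd\mathcal G>1$, we prove only a lower bound, and we do not know whether $n^\star$ is finite for every $\alpha>0$.

These are worst-case values. The networks of Theorem 2 have singular matrices and tuned likelihoods, and their suspects are weakly informative. However, excluding singular matrices would not restore a uniform finite-time guarantee. To see this, take $\eta$ uniform on $[-1,1]$, so that $x_i$ has a bounded density $f$ that is continuous almost everywhere. The density of $(y_0,\dots,y_T)$ at $(z_0,\dots,z_T)$ is
$$\mathbb E\big[f(z_0-\rho Py_{-1})\big]\prod_{i=1}^Tf(z_i-\rho Pz_{i-1}).$$
Along any convergent sequence of stochastic matrices, it converges almost everywhere to the density for the limit matrix, and hence in $L^1$ by Scheffé's lemma. For every horizon $T$ and every $\varepsilon>0$, a worst-case error of at least $1-1/n-\varepsilon$ therefore persists under all sufficiently small perturbations of $P_1,\dots,P_n$, including those that make them invertible.
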